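\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\thetaopt}{\theta_\star}
\newcommand{\ltwo}[1]{\|#1\|_2}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\regret}{Reg}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of Additive Burn-In in the Linear-Gaussian Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give a one-page proof of the theorem of Zhu, Duchi, and Van Roy that a
  diffuse prior costs Thompson sampling only an additive ``burn-in'' term in
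  the linear-Gaussian bandit, up to logarithmic factors.
  In each round we split the square root of the posterior covariance into
  its next value and its decrement.
  The next values yield the $\sigma d \sqrt{T}$ rate, and the decrements
  telescope to the burn-in.
  The argument needs neither a generalized elliptical potential lemma nor
  confidence events, and it improves every term of the original bound.
\end{abstract}

\section{Introduction}

A linear-Gaussian bandit consists of an action set $\Ac \subset \R^d$ and
an unknown vector $\thetaopt \sim \normal(\mu_0, \Sigma_0)$, where
$\Sigma_0 \succ 0$.
Playing $A_t \in \Ac$ in round $t = 0, 1, \ldots$ earns
\begin{equation*}
  R_{t+1} = \thetaopt^\top A_t + W_{t+1},
\end{equation*}
where the $W_{t+1}$ are independent $\normal(0, \sigma^2)$ noise variables.
Given the history $H_t = (A_0, R_1, \ldots, A_{t-1}, R_t)$, the posterior
law of $\thetaopt$ is $\normal(\mu_t, V_t^{-1})$, with
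$\mu_t = \E[\thetaopt \mid H_t]$ and
\begin{equation}
  \label{eqn:precision}
  V_0 = \Sigma_0^{-1},
  \qquad
  V_{t+1} = V_t + \sigma^{-2} A_t A_t^\top.
\end{equation}
Fix a measurable maximizer
$a_\star(\theta) \in \argmax_{a \in \Ac} \theta^\top a$.
Thompson sampling \citep{Thompson33} takes a fresh draw $\hat{\theta}_t$ from
the posterior and plays $A_t = a_\star(\hat{\theta}_t)$.
Its Bayesian regret against $A_\star = a_\star(\thetaopt)$ is
\begin{equation*}
  \regret(T) := \sum_{t=0}^{T-1} \E\big[\thetaopt^\top A_\star - R_{t+1}\big].
\end{equation*}

For actions of norm at most $r$, \citet[Theorem~1]{ZhuDuVa26} prove an
explicit bound that implies
\begin{equation*}
  \regret(T) = \widetilde{O}\big(\sigma d \sqrt{T} + d r \sqrt{\tr(\Sigma_0)}\big).
\end{equation*}
The scale of the prior thus adds to the long-run rate, whereas it multiplies
that rate in the earlier bound of \citet{KalkanliOz20}.
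The proof of Zhu et al., the only one we know, rests on a generalized
elliptical potential lemma.
That lemma requires a case split on the size of $A_t^\top V_t^{-1} A_t$,
convexity and differentiability of spectral functions, the Sherman--Morrison
formula, and an interpolation inequality between Mahalanobis norms.
A confidence event and a separate estimate on its complement then turn the
lemma into a regret bound.

We replace these steps with the decomposition
\begin{equation*}
  V_t^{-1/2} = V_{t+1}^{-1/2} + \big(V_t^{-1/2} - V_{t+1}^{-1/2}\big).
\end{equation*}
It works because \emph{after} we observe the reward of an action, the
posterior standard deviation of its mean reward is at most $\sigma$, however
diffuse the prior.
The price of looking one step ahead is a sequence of positive semidefinite
decrements whose sum is at most $\Sigma_0^{1/2}$.

Section~\ref{sec:analysis} contains the entire proof.
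The remaining sections record two by-products that the proof does not use: a
sharper form of the potential lemma (Section~\ref{sec:potential}), and the
same regret bound for strongly log-concave models
(Section~\ref{sec:log-concave}).

\paragraph{Related work}

The additive form of the bound, and the use of $\tr(V_t^{-1/2})$ to pay for
the burn-in, are due to \citet{ZhuDuVa26}.
Our tools also have precedents, and our contribution is to see that together
they prove the theorem directly.

\begin{itemize}
\item \citet{RussoVa14} base the Bayesian analysis of Thompson sampling on
  the fact that $\hat{\theta}_t$ and $\thetaopt$ have the same conditional
  law.
  \citet{KalkanliOz20} and \citet{HamidiBa22} combine it with
  Cauchy--Schwarz bounds in expectation, as we do.
\item The log-determinant bound on $\sum_t A_t^\top V_{t+1}^{-1} A_t$ is
  classical \citep[e.g.,][Lemma~11]{HazanAgKa07}; we rederive it below.
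  \citet{CarpentierVeAb20} also pass from $V_t$ to $V_{t+1}$, but do so
  through $V_{t+1} \preceq 2 V_t$, which fails for diffuse priors.
\item \citet{LiOr19} analyze delayed AdaGrad stepsizes by writing
  $\eta_t^2 = \eta_{t+1}^2 + (\eta_t^2 - \eta_{t+1}^2)$ and telescoping the
  differences against the largest gradient norm.
  Our decomposition is a matrix version of this device.
\item The analysis of full-matrix AdaGrad bounds differences of matrix square
  roots by their traces and telescopes them
  \citep{DuchiHaSi11,GuptaKoSi17}.
  We treat our decrements in the same way.
\end{itemize}

\section{Analysis}
\label{sec:analysis}

Throughout, we assume $\ltwo{a} \le r$ for all $a \in \Ac$, fix a horizon
$T \ge 1$, and write
\begin{equation*}
  L := \log\Big(1 + \frac{r^2 \opnorm{\Sigma_0} T}{d \sigma^2}\Big).
\end{equation*}

\begin{theorem}
  \label{theorem:main}
  For any prior mean $\mu_0$, the regret of Thompson sampling obeys
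  \begin{equation*}
    \regret(T)
    \le \sigma d \sqrt{T L}
    + r \tr(\Sigma_0^{1/2}) \sqrt{2d + 4 \log T}.
  \end{equation*}
\end{theorem}

The theorem of Zhu et al.\ follows with its stated constants.

\begin{corollary}[Theorem~1 of \citealp{ZhuDuVa26}]
  \label{corollary:original}
  Set $C_1 = \big(1 + \max\{x, \sqrt{x}\}\big)^{1/2}$, where
  $x = 24 \log(T) / d$, and $C_2 = 2 C_1 \sqrt{L}$.
  Then
  \begin{equation*}
    \regret(T)
    \le d \sigma \sqrt{T} \, C_2
    + 3 \sqrt{2} \, r \sqrt{d} \tr(\Sigma_0^{1/2}) \, C_1
    + \sqrt{2 r^2 \tr(\Sigma_0)}.
  \end{equation*}
\end{corollary}
\begin{proof}
  We have $\sqrt{L} \le C_2 / 2$ and
  $\sqrt{2d + 4 \log T} \le \sqrt{2d} \, C_1$.
\end{proof}

Theorem~\ref{theorem:main} therefore saves a factor of $2 C_1$ in the first
term and a factor of at least $3$ in the second, and it removes the third.
The $\widetilde{O}$ form in the introduction follows from
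$\tr(\Sigma_0^{1/2}) \le \sqrt{d \tr(\Sigma_0)}$.

\subsection{Proof of Theorem~\ref{theorem:main}}
\label{sec:proof}

Sums and maxima run over $t = 0, \ldots, T-1$.
Let $S_t := V_t^{-1/2}$ be the positive definite square root of the posterior
covariance, and write $\hat{\theta}_t = \mu_t + S_t Z_t$, so that
$Z_t \sim \normal(0, I_d)$.
Given $H_t$, the vectors $\hat{\theta}_t$ and $\thetaopt$ have the same law,
so $\E[\thetaopt^\top A_\star] = \E[\hat{\theta}_t^\top A_t]$.
They are also conditionally independent, so $\E[R_{t+1}] = \E[\mu_t^\top A_t]$.
Subtracting and summing,
\begin{equation}
  \label{eqn:split}
  \regret(T)
  = \E \sum_t Z_t^\top S_t A_t
  = \underbrace{\E \sum_t Z_t^\top S_{t+1} A_t}_{(I)}
  + \underbrace{\E \sum_t Z_t^\top (S_t - S_{t+1}) A_t}_{(II)}.
\end{equation}
Both $A_t$ and $S_{t+1}$ depend on $Z_t$, but no step below requires
independence.

\subsubsection{Controlling term (I): the long-run rate}

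By the update~\eqref{eqn:precision},
$S_{t+1} V_t S_{t+1} = I_d - \sigma^{-2} (S_{t+1} A_t)(S_{t+1} A_t)^\top$.
Taking determinants and using $1 - y \le \log(1/y)$ gives
\begin{equation}
  \label{eqn:log-det}
  \sigma^{-2} \ltwo{S_{t+1} A_t}^2
  = 1 - \frac{\det V_t}{\det V_{t+1}}
  \le \log \frac{\det V_{t+1}}{\det V_t}.
\end{equation}
The right side sums to $\log \det(S_0 V_T S_0)$.
This is at most $dL$ by the AM--GM inequality for the eigenvalues, because
$\tr(S_0 V_T S_0) = d + \sigma^{-2} \sum_t A_t^\top \Sigma_0 A_t \le d e^L$.
By Cauchy--Schwarz,
\begin{equation}
  \label{eqn:bound-I}
  (I)
  \le \Big(\E \sum_t \ltwo{Z_t}^2\Big)^{1/2}
  \Big(\E \sum_t \ltwo{S_{t+1} A_t}^2\Big)^{1/2}
  \le \sqrt{dT} \cdot \sqrt{\sigma^2 d L}.
\end{equation}

\subsubsection{Controlling term (II): the burn-in}

Since $V_t \preceq V_{t+1}$, we have $S_t^2 \succeq S_{t+1}^2$, and hence
$D_t := S_t - S_{t+1} \succeq 0$ by monotonicity of the matrix square root.
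(The standard proof is one line: if $D_t v = \lambda v$ with $v \ne 0$, then
\begin{equation*}
  0 \le v^\top (S_t^2 - S_{t+1}^2) v
  = v^\top (S_t D_t + D_t S_{t+1}) v
  = \lambda \, v^\top (S_t + S_{t+1}) v,
\end{equation*}
so $\lambda \ge 0$.)
In particular $\opnorm{D_t} \le \tr(D_t)$, and these traces telescope.
With $M := \max_t \ltwo{Z_t}$,
\begin{equation}
  \label{eqn:bound-II}
  (II)
  \le \E\Big[r M \sum_t \tr(D_t)\Big]
  \le r \tr(\Sigma_0^{1/2}) \, \E[M].
\end{equation}
Finally, Jensen's inequality gives
\begin{equation*}
  e^{(\E[M])^2 / 4}
  \le \E\big[e^{M^2/4}\big]
  \le \sum_t \E\big[e^{\ltwo{Z_t}^2 / 4}\big]
  = T \, 2^{d/2},
\end{equation*}
so $\E[M] \le \sqrt{2d + 4 \log T}$.
Adding \eqref{eqn:bound-I} and \eqref{eqn:bound-II} proves the theorem.
\qed

\section{A sharper elliptical potential lemma}
\label{sec:potential}

Although we bypassed the potential lemma of \citet{ZhuDuVa26}, the same shift
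of index gives a short proof of it.
Their version has factors $2^p$ and $3/(2p)$ on the two terms below, and they
observe that the second is tight to within a factor of order $1/p$.
Both factors can be removed.

\begin{lemma}
  \label{lemma:potential}
  Suppose $U_0 \succ 0$ and $U_{t+1} = U_t + u_t u_t^\top$ with
  $\ltwo{u_t} \le 1$.
  For $0 < p \le 1$,
  \begin{equation*}
    \sum_{t=0}^{T-1} (u_t^\top U_t^{-1} u_t)^p
    \le T^{1-p} \Big(\log \frac{\det U_T}{\det U_0}\Big)^p
    + \big(\tr(U_0^{-p}) - \tr(U_T^{-p})\big).
  \end{equation*}
\end{lemma}

The coefficient $1$ on the trace term is optimal, as the case $d = T = 1$,
$u_0 = 1$, $U_0 \downarrow 0$ shows.

\subsection{Proof of Lemma~\ref{lemma:potential}}

Fix $u$ with $0 < \ltwo{u} \le 1$.
On positive definite matrices, the function
$F(B) = \tr(B^p) - (u^\top B u)^p$ has gradient
$p B^{p-1} - p (u^\top B u)^{p-1} u u^\top$.
For every $x \in \R^d$, Cauchy--Schwarz and then H\"older's inequality in an
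eigenbasis of $B$ give
\begin{equation*}
  (x^\top u)^2
  \le (x^\top B^{p-1} x) (u^\top B^{1-p} u)
  \le (x^\top B^{p-1} x) (u^\top B u)^{1-p} \ltwo{u}^{2p}.
\end{equation*}
The gradient is thus positive semidefinite, so $F$ is nondecreasing in the
semidefinite order.
Taking $u = u_t$ and comparing $U_t^{-1} \succeq U_{t+1}^{-1}$ yields
\begin{equation*}
  (u_t^\top U_t^{-1} u_t)^p
  \le (u_t^\top U_{t+1}^{-1} u_t)^p + \tr(U_t^{-p}) - \tr(U_{t+1}^{-p}),
\end{equation*}
which also holds when $u_t = 0$.
As in \eqref{eqn:log-det}, the numbers $y_t = u_t^\top U_{t+1}^{-1} u_t$ sum
to at most $\log(\det U_T / \det U_0)$.
Sum over $t$ and use $\sum_t y_t^p \le T^{1-p} (\sum_t y_t)^p$.
\qed

\section{Extension to strongly log-concave distributions}
\label{sec:log-concave}

Call a density $q$ \emph{$\Lambda$-strongly log-concave} if
$-\log q(x) - \frac{1}{2} x^\top \Lambda x$ is convex.
\citet{ZhuDuVa26} extend their bound to priors and noise of this type, at the
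cost of an unspecified numerical factor.
Our proof extends with no loss.

\begin{theorem}
  \label{theorem:log-concave}
  The bound of Theorem~\ref{theorem:main} holds whenever the prior is
  $\Sigma_0^{-1}$-strongly log-concave and the noise is i.i.d., mean zero,
  and $\sigma^{-2}$-strongly log-concave.
\end{theorem}
\begin{proof}
  Define $V_t$ by \eqref{eqn:precision}, let $\mu_t$ be the posterior mean,
  and set $Z_t = V_t^{1/2} (\hat{\theta}_t - \mu_t)$.
  Section~\ref{sec:proof} needs Gaussianity only for the bounds
  $\E[\ltwo{Z_t}^2] \le d$ and $\E[e^{\ltwo{Z_t}^2/4}] \le 2^{d/2}$.
  By Bayes' rule the posterior is $V_t$-strongly log-concave, so given $H_t$,
  the vector $Z_t$ is centered and $I_d$-strongly log-concave.
  \citet[Theorem~1.1]{Harge04} proves that any such vector $Z$ satisfies
  $\E[g(Z)] \le \E[g(G)]$ for all convex $g$, where $G \sim \normal(0, I_d)$.
  Apply this with $g(z) = \ltwo{z}^2$ and $g(z) = e^{\ltwo{z}^2/4}$.
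\end{proof}

\section{Conclusions}

The additive form of the regret bound reflects the additive
decomposition~\eqref{eqn:split}.
The uncertainty about an action that survives its observation is on the scale
of the noise, and it produces the $\sigma d \sqrt{T}$ rate.
The uncertainty that an observation removes can be removed only once, and it
produces the burn-in.
Like the original analysis, ours needs a correctly specified prior, which
enters only through the first equality in~\eqref{eqn:split}.

\end{document}
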